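# ON THE MODULI OF UNIFORMLY CONVEX FUNCTIONS WITH DIVERGENT MINIMIZING SEQUENCES

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction.

Tagawa [10] calls a convex function $f$ on a real Banach space $X$ *uniformly convex* if to each level $d$ and each $\varepsilon>0$ there corresponds $\delta=\delta(d,\varepsilon)>0$ such that

$$f\Big(\frac{x+y}2\Big)\le d-\delta\qquad\text{whenever}\quad f(x)\le d,\ f(y)\le d,\ \|x-y\|\ge\varepsilon. \tag{1.1}$$

He proves that minimizing sequences converge on every closed convex set under two further hypotheses. His Assumption 3 amounts to saying that the level sets shrink to a point, and his Assumption 4 says that $f$ is bounded above on bounded sets. In this paper, we shall ask how large the modulus $\delta$ must be for the same conclusion to hold without them.

We consider continuous uniformly convex functions with bounded level sets and with minimum $0$. Suppose that (1.1) holds at all small levels $d>0$ with

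$$\delta(d,\varepsilon)=\min\{d/2,\ \omega(d)\varepsilon^p\}.$$

Then our results give two sharp tests.

- If $p=2$, $\omega$ is non-decreasing and $X$ is an infinite-dimensional Hilbert space, convergence is guaranteed if and only if $\int_0^1dt/\omega(t)<\infty$.
- If $p>2$ and $X$ is an infinite-dimensional $L_p$ space, the critical size of $\omega$ is $d\,(\log(1/d))^{p/2}$. Convergence is guaranteed if the ratio of $\omega$ to this function tends to infinity as $d\to0$. It is not guaranteed if the ratio is bounded.

In Section 2, we shall remove both assumptions when the constraint raises the infimum, so that only the unconstrained problem remains. In Section 3, we shall construct, on every infinite-dimensional $p$-uniformly convex space, a function with a divergent minimizing sequence and with the modulus $\min\{d\varepsilon^2,\varepsilon^p\}$. Section 4 shows that this example is extremal if $p=2$ or if $X$ contains $\ell_p$: up to a constant and a monotone change of the levels, no such function has a larger modulus. Section 5 contains the two tests and a necessary and sufficient condition for more general moduli.

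In the theory of Levitin and Poljak [8] and Poljak [9], and in its later developments [11], [2], [3], the gain at the midpoint depends only on $\varepsilon$, at least on each bounded set. It then exceeds $d$ at small levels, and the level sets shrink for that reason. The moduli in our tests never exceed $d/2$, so infinitely many levels have to be used together. We know of no earlier criterion of this kind. The repeated passage to midpoints of long chords is familiar from the theory of dyadic trees (see [3]). Its effect on a disc is the computation underlying the game of Kohn and Serfaty [7].

## § 2. Minimizing sequences under an active constraint.

In this section, we shall reduce the question to the unconstrained problem. Let $X\ne\{0\}$ be a real Banach space, and put $F_d=\{x\in X\mid f(x)\le d\}$.

DEFINITION 2.1. We denote by $\mathcal U(X)$ the class of continuous convex functions $f:X\to R$ which are uniformly convex in the sense of (1.1) and for which every $F_d$ is bounded.

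By [10; Lemmas 3.1 and 3.9], the continuity and boundedness required here are equivalent to Assumption 1 of [10].

LEMMA 2.1. *Let $f$ be convex, let $H$ be a convex set with $\inf_Hf=d$, and let* (1.1) *hold for the numbers $d,\varepsilon,\delta$. Suppose that $0<\theta<\delta$ and $d-\theta>\inf_Xf$. Then*

$$\operatorname{diam}(H\cap F_{d+\eta})\le\varepsilon\,(1+\eta/\theta)\qquad\textit{for all }\eta>0.$$

PROOF. Let $x,y\in H\cap F_{d+\eta}$ and $m=(x+y)/2$, so that $f(m)\ge d$. Choose $z_0$ with $f(z_0)<d-\theta$. Since $f$ is continuous on lines, there is $z\in[z_0,m]$ with $f(z)=d-\theta$. By convexity, $f\ge d-\theta$ on $[z,m]$.

Put $t=\eta/(\eta+\theta)$. The points $(1-t)x+tz$ and $(1-t)y+tz$ belong to $F_d$. Their midpoint lies on $[z,m]$, where $f>d-\delta$. Hence (1.1) gives $(1-t)\|x-y\|<\varepsilon$. Q. E. D.

THEOREM 2.1. *Let $f\in\mathcal U(X)$, and let $H$ be a non-empty closed convex set with $\inf_Hf>\inf_Xf$. Then $f$ has exactly one minimal point over $H$, and all minimizing sequences converge to it.*

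PROOF. By Lemma 2.1, for every $\varepsilon>0$ we have $\operatorname{diam}(H\cap F_{d+\eta})\le2\varepsilon$ when $\eta$ is small. These sets are non-empty, closed and nested, and $X$ is complete. Q. E. D.

LEMMA 2.2. *If $f\in\mathcal U(X)$, then every $F_d$ is weakly compact, and $f$ has exactly one minimal point over $X$.*

PROOF. Let $d>\inf_Xf$ and $0\ne x^*\in X^*$. The function $\sigma(t)=\sup_{F_t}x^*$ is finite, concave, non-decreasing and unbounded for $t>\inf_Xf$. It is therefore strictly increasing. Consequently $H=\{x\mid x^*(x)\ge\sigma(d)\}$ meets $F_t$ for $t>d$ and misses it for $t<d$, that is, $\inf_Hf=d$.

By Theorem 2.1, $H$ meets $F_d$. Thus every $x^*$ attains its supremum on the bounded closed convex set $F_d$. Such a set is weakly compact by James's theorem [5]. The nested sets $F_d$, $d>\inf_Xf$, therefore have a common point, which is minimal. It is unique by (1.1) at the minimal level. Q. E. D.

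DEFINITION 2.2. Let $\mathcal U_0(X)$ consist of those $f\in\mathcal U(X)$ for which $f(0)=0=\min f$. Such a function is *well-posed* if $f(x_n)\to0$ implies $\|x_n\|\to0$, and *ill-posed* otherwise. It *has the modulus $\delta$ at small levels* if (1.1) holds with $\delta(d,\varepsilon)$ for all $\varepsilon>0$ and all $d$ in some interval $(0,d_1]$.

REMARK. By Lemma 2.2, this normalization is no restriction. By Theorem 2.1, $f\in\mathcal U_0(X)$ is well-posed if and only if its minimizing sequences converge on every non-empty closed convex set, which is the conclusion of [10; Theorem 4.1].

## § 3. An ill-posed uniformly convex function.

In this section, we shall construct the example. Let $2\le p<\infty$. The space $X$ is called *$p$-uniformly convex* if there is $\kappa>0$ such that

$$\Big\|\frac{x+y}2\Big\|^p\le\frac{\|x\|^p+\|y\|^p}2-\kappa\|x-y\|^p\qquad\text{for all }x,y\in X. \tag{3.1}$$

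A sequence $\{e_i\}$ of unit vectors has an *upper $q$-estimate* if $\|\sum y_ie_i\|\le K\|y\|_q$ for some $K$ and all finitely supported real sequences $y$. For $q=1$ this always holds. We use two known facts.

(A) Hilbert spaces and the spaces $L_s$, $1<s\le2$, are 2-uniformly convex. The spaces $L_p$, $2\le p<\infty$, are $p$-uniformly convex (see [1]).

(B) An infinite-dimensional uniformly convex space contains a sequence of unit vectors with an upper $s$-estimate for some $s\in(1,2]$. Indeed, every normalized basic sequence has one ([4], [6]).

THEOREM 3.1. *Let $X$ be infinite-dimensional and $p$-uniformly convex, and let $M>0$. There is an ill-posed $g\in\mathcal U_0(X)$, bounded on bounded sets, which satisfies* (1.1) *for all $d,\varepsilon>0$ with*

$$\delta(d,\varepsilon)=M\min\{d\varepsilon^2,\ \varepsilon^p\}.$$

When this number exceeds $d$, the assertion is that no pair $x,y$ as in (1.1) exists.

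PROOF. Take $\{e_i\}$ and $s$ from (B), and let $T:\ell_s\to X$ be the bounded operator $Tz=\sum z_ie_i$. For $x,y\in X$ and $z\in\ell_s$ with $\|z\|_s<1$, put

$$N(y,z)=\Big(\|y\|^p+\sum_{i\ge1}2^{-i}z_i^2\Big)^{1/2},\qquad \Phi(y,z)=\frac{N(y,z)^2}{1-\|z\|_s^2},$$

$$g(x)=\inf_{\|z\|_s<1}\Phi(x-Tz,z).$$

The function $N$ is convex, being the Euclidean norm of the two non-negative convex functions $\|y\|^{p/2}$ and $(\sum2^{-i}z_i^2)^{1/2}$. The function $a^2/b$ is jointly convex for $a\ge0$, $b>0$, non-decreasing in $a$ and non-increasing in $b$. Since $1-\|z\|_s^2$ is concave, $\Phi$ is convex, and hence so is $g$.

Taking $z=0$, we get $0\le g(x)\le\|x\|^p$. Thus $g$ is bounded on bounded sets and therefore continuous. Its level sets are bounded, since $g(x)<d$ implies $\|x\|\le d^{1/p}+\|T\|$.

If $g(x)=0$, there are $z^{(j)}$ in the unit ball of $\ell_s$ which tend to $0$ in each coordinate and satisfy $\|x-Tz^{(j)}\|\to0$. As $s>1$, they tend weakly to $0$, and so $x=0$. On the other hand, $g(e_i/2)\le2^{-i}/3$. Hence $\{e_i/2\}$ is a minimizing sequence which stays away from the only minimal point.

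We now estimate the modulus. For $d\le0$, condition (1.1) is void. Let $0<d<d'$, and let $g(x)\le d$, $g(x')\le d$ and $\|x-x'\|\ge\varepsilon$. Write $x=y+Tz$ and $x'=y'+Tz'$, where $\|z\|_s,\|z'\|_s<1$ and

$$N(y,z)^2+d'\|z\|_s^2\le d',\qquad N(y',z')^2+d'\|z'\|_s^2\le d'.$$

Let $(\bar y,\bar z)$ be the midpoint of $(y,z)$ and $(y',z')$. We apply (3.1) in $X$, and also in $\ell_s$ with the exponent 2 and a constant $\kappa'$. This gives

$$N(\bar y,\bar z)^2+d'\|\bar z\|_s^2\le d'-\gamma,\qquad \gamma=\kappa\|y-y'\|^p+\kappa'd'\|z-z'\|_s^2.$$

Therefore

$$g\Big(\frac{x+x'}2\Big)\le\Phi(\bar y,\bar z)\le d'-\frac{\gamma}{1-\|\bar z\|_s^2}\le d'-\gamma.$$

Either $\|y-y'\|\ge\varepsilon/2$ or $\|z-z'\|_s\ge\varepsilon/(2\|T\|)$. Hence $\gamma\ge c\min\{d\varepsilon^2,\varepsilon^p\}$, where $c=\min\{2^{-p}\kappa,\ \kappa'/(4\|T\|^2)\}$. Letting $d'\downarrow d$, we obtain the theorem with $c$ in place of $M$. Finally, replace $g(x)$ by $g(tx)$, where $t\ge1$ and $ct^2\ge M$. Q. E. D.

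By a *scale* we mean an increasing concave bijection $\Lambda$ of $[0,\infty)$, extended by $0$ to the negative numbers.

PROPOSITION 3.1. *Let $X$ be as in Theorem* 3.1, *and let $\delta(d,\varepsilon)$ be a positive function. Suppose that there are a scale $\Lambda$ and a constant $C>0$ such that*

$$\Lambda(d)-\Lambda(d-\delta(d,\varepsilon))\le C\min\{\Lambda(d)\varepsilon^2,\ \varepsilon^p\} \tag{3.2}$$

*for all small $d>0$ and all $\varepsilon>0$. Then some ill-posed $f\in\mathcal U_0(X)$, bounded on bounded sets, has the modulus $\delta$ at small levels.*

PROOF. Take $g$ from Theorem 3.1 with $M=2C$, and put $f=\Lambda^{-1}\circ g$. Since $\Lambda^{-1}$ is a convex increasing homeomorphism of $[0,\infty)$, the function $f$ belongs to $\mathcal U_0(X)$, is ill-posed, and is bounded on bounded sets. If $d$ is small and $x,y$ are as in (1.1), then

$$0\le g\Big(\frac{x+y}2\Big)\le\Lambda(d)-2C\min\{\Lambda(d)\varepsilon^2,\varepsilon^p\}<\Lambda(d-\delta(d,\varepsilon)).$$

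It follows that $d-\delta(d,\varepsilon)>0$ and $f((x+y)/2)<d-\delta(d,\varepsilon)$. Q. E. D.

## § 4. Extremality of the example.

In this section, we shall show that every ill-posed function obeys an inequality like (3.2). Its level sets contain discs of a fixed size, and these discs prevent the level sets from becoming thin too quickly.

Throughout the section, $f\in\mathcal U_0(X)$ is ill-posed, and $\{e_i\}$ is a sequence of unit vectors with an upper $q$-estimate, $1\le q<\infty$. We write $Ay=\sum y_ie_i$ for finitely supported $y$, and $|v|$ for the Euclidean norm of $v\in R^2$.

LEMMA 4.1. *There are a number $a>0$, points $c_n\in X$ and linear maps $B_n:R^2\to X$ such that $\|B_nv\|\ge a|v|$ for all $v$, and*

$$\mu_n\equiv\sup_{|v|\le2}f\big(2(c_n+B_nv)\big)\longrightarrow0.$$

*Moreover, $f(c_n+B_nv)\le\mu_n$ for $|v|\le2$.*

PROOF. Take a minimizing sequence $\{x_n\}$ bounded away from $0$. It has no Cauchy subsequence, since the limit would be a second minimal point. Passing to a subsequence, we may assume that $\|x_n\|\le b$ and $\|x_i-x_j\|\ge\rho>0$ for $i\ne j$.

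Fix $n$, and let $D$ be the line through $x_n$ and $x_{n+1}$. Cover the compact set $\{x\in D\mid\|x\|\le b+\rho\}$ by finitely many open balls of radius $\rho/4$. Every $x_j$ with $\operatorname{dist}(x_j,D)<\rho/4$ lies in one of the concentric open balls of radius $\rho/2$, and each of these contains at most one term. Hence $\operatorname{dist}(x_j,D)\ge\rho/4$ for some $j>n$. Put

$$c_n=\frac{x_n+x_{n+1}+x_j}6,\qquad B_n(\alpha,\beta)=\frac{\alpha(x_{n+1}-x_n)+\beta(x_j-x_n)}{24}.$$

The number $24\|B_n(\alpha,\beta)\|$ is at least $\rho|\beta|/4$, and also at least $\rho|\alpha|-2b|\beta|$. This gives a constant $a$ depending only on $\rho$ and $b$.

For $|v|\le2$, the point $2(c_n+B_nv)$ is a convex combination of $x_n$, $x_{n+1}$ and $x_j$. Thus $\mu_n\to0$. The last assertion follows from convexity and $f(0)=0$. Q. E. D.

Let $W$ be the set of pairs $(y,v)$, with $y$ finitely supported and $v\in R^2$, such that $\|y\|_q^q+|v|^2\le1$. For $t\ge0$ and $d>0$, define

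$$S_n(t)=\{c_n+tAy+B_nv\mid(y,v)\in W\},$$

$$r(d)=\sup\{t\ge0\mid S_n(t)\subset F_d\ \text{ for all sufficiently large }n\}.$$

The sets $S_n(t)$ increase with $t$. So the inclusion holds, for large $n$, whenever $t<r(d)$.

LEMMA 4.2. *The function $r$ is finite, positive, non-decreasing and concave on $(0,\infty)$, and $r(0+)=0$.*

PROOF. Monotonicity is clear. The set $S_n(t)$ contains $c_n\pm te_1$ and $F_d$ is bounded, so $r(d)<\infty$. For $(y,v)\in W$ we have

$$f(c_n+tAy+B_nv)\le\tfrac12f(2tAy)+\tfrac12\mu_n.$$

Since $\|Ay\|\le K$ and $f$ is continuous at $0$, it follows that $r(d)>0$. Concavity holds because $f(c_n+tAy+B_nv)$ is convex in $t$.

Suppose that $r(d)>t>0$ for all $d>0$. By Lemma 2.2, $\{c_n\}$ has a weak cluster point $c$. Both points $c\pm te_1$ then belong to every $F_d$, $d>0$. This contradicts the uniqueness of the minimal point. Q. E. D.

LEMMA 4.3. *Let* (1.1) *hold for the positive numbers $d,\varepsilon,\delta$, and let $0<t<r(d)$. Suppose that*

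$$\eta\equiv\min\Big\{\Big(\frac\varepsilon{2a}\Big)^2,\ \Big(\frac\varepsilon{2t}\Big)^q\Big\}<\frac12.$$

*Then $d-\delta>0$ and $r(d-\delta)\ge(1-\eta)^{1+1/q}\,t$.*

PROOF. Let $n$ be so large that $S_n(t)\subset F_d$. We first show that

$$c_n+tAy+B_nv\in F_{d-\delta}\qquad\text{whenever}\quad\|y\|_q^q+|v|^2\le1-\eta. \tag{4.1}$$

If $\eta=(\varepsilon/2a)^2$, choose $w\in R^2$ orthogonal to $v$ with $|w|=\varepsilon/2a$. Then both pairs $(y,v\pm w)$ belong to $W$. If $\eta=(\varepsilon/2t)^q$, choose an index $i$ with $y_i=0$ and replace $y_i$ by $\pm\varepsilon/2t$. This again gives two elements of $W$. In either case, the point in (4.1) is the midpoint of two points of $S_n(t)$ at distance at least $\varepsilon$. Hence (1.1) gives (4.1). In particular, $F_{d-\delta}$ has more than one point, so $d-\delta>0$.

Now let $(y,v)\in W$ be arbitrary, and put

$$y'=(1-\eta)^{1/q}y,\qquad v'=\frac{1-2\eta}{1-\eta}\,v.$$

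Since $|v'|\le(1-\eta)|v|$, we have $\|y'\|_q^q+|v'|^2\le1-\eta$. Furthermore,

$$c_n+(1-\eta)^{1+1/q}\,tAy+B_nv=(1-\eta)\big(c_n+tAy'+B_nv'\big)+\eta\big(c_n+B_n(2v)\big).$$

The first point on the right belongs to $F_{d-\delta}$ by (4.1). The second does so as soon as $\mu_n\le d-\delta$. As $F_{d-\delta}$ is convex, it contains $S_n((1-\eta)^{1+1/q}t)$ for all large $n$. Q. E. D.

THEOREM 4.1. *Let $X$ be a Banach space containing a sequence of unit vectors with an upper $q$-estimate; $q=1$ is always allowed. Let $f\in\mathcal U_0(X)$ be ill-posed. Then there are a constant $C>0$ and a positive non-decreasing concave function $r$ on $(0,\infty)$, with $r(0+)=0$, having the following property. If $u=r^q$ on $(0,\infty)$ and $u=0$ on $(-\infty,0]$, then*

$$u(d)-u(d-\delta)\le C\min\{u(d)\varepsilon^2,\ \varepsilon^q\} \tag{4.2}$$

*for all positive numbers $d,\varepsilon,\delta$ for which* (1.1) *holds.*

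PROOF. Let $0<t<r(d)$, and define $\eta$ as in Lemma 4.3. We have

$$u(d-\delta)\ge t^q-(q+1)\eta t^q.$$

For $\eta<1/2$, this follows from Lemma 4.3 and Bernoulli's inequality. For $\eta\ge1/2$, the right side is not positive. Since $\eta t^q=\min\{t^q\varepsilon^2/(4a^2),\ 2^{-q}\varepsilon^q\}$, letting $t\uparrow r(d)$ gives (4.2) with $C=(q+1)\max\{1,1/(4a^2)\}$. Q. E. D.

## § 5. An application to Hilbert spaces and $L_p$ spaces.

In this section, we shall combine the two preceding sections. We first show that condition (3.2) is also necessary.

THEOREM 5.1. *Let $X$ be infinite-dimensional and $p$-uniformly convex, and let $\delta(d,\varepsilon)$ be a positive function. If $p>2$, assume in addition that $X$ contains a subspace isomorphic to $\ell_p$, and that for each $\varepsilon>0$ we have $\delta(d,\varepsilon)\ge d/2$ for all small $d$. Then the following are equivalent.*

i) *Some ill-posed $f\in\mathcal U_0(X)$ has the modulus $\delta$ at small levels.*

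ii) *There are a scale $\Lambda$ and a constant $C$ such that* (3.2) *holds for all small $d>0$ and all $\varepsilon>0$.*

PROOF. By Proposition 3.1, ii) implies i). Assume i), and apply Theorem 4.1, with $q=1$ if $p=2$ and with $q=p$ if $p>2$. Primes will denote right derivatives. Choose $d_1>0$ so small that the modulus is valid on $(0,d_1]$, $u(d_1)\le1$ and $r'(d_1)>0$.

Case 1. Let $p=2$. Then $u=r$ is concave. Put $\Lambda=u$ on $[0,d_1]$, and continue it affinely with slope $r'(d_1)$. Since $\Lambda\le1$ on $[0,d_1]$, (4.2) gives (3.2).

Case 2. Let $p>2$. Applying (4.2) with $\varepsilon=(2C)^{-1/2}$ and decreasing $d_1$, we get $u(d/2)\ge u(d)/2$ on $(0,d_1]$. Iteration gives

$$\frac{u(t)}t\ge\frac{u(d)}{2d}\qquad\text{for}\quad0<t\le d\le d_1. \tag{5.1}$$

We claim that $u'(s)\ge2^{-p-1}u'(d)$ for $0<s\le d\le d_1$. If $r(s)\ge r(d)/2$, this follows from $u'=pr^{p-1}r'$ and the concavity of $r$. Otherwise, choose $t\in(s,d)$ with $r(t)=2r(s)$. Concavity gives $r'(s)\ge r(t)/(2t)$ and $r'(d)\le r(d)/d$. Hence, by (5.1),

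$$u'(s)\ge2^{-p}p\,\frac{u(t)}t\ge2^{-p-1}p\,\frac{u(d)}d\ge2^{-p-1}u'(d).$$

Consequently $\lambda(d)=\inf_{0<s\le d}u'(s)$ is non-increasing and satisfies $2^{-p-1}u'\le\lambda\le u'$ on $(0,d_1]$. Put $\lambda=\lambda(d_1)$ beyond $d_1$, and let $\Lambda(d)=\int_0^d\lambda(s)\,ds$. This is a scale. On $[0,d_1]$ its increments are at most those of $u$, and $u\le2^{p+1}\Lambda$. Thus (4.2) gives (3.2). Q. E. D.

The next theorem is a test of Osgood's type. Both parts apply to infinite-dimensional Hilbert spaces and $L_s$ spaces with $1<s\le2$.

THEOREM 5.2. *Let $\omega$ be positive and non-decreasing on $(0,1]$, and let $\delta(d,\varepsilon)=\min\{d/2,\ \omega(d)\varepsilon^2\}$.*

i) *If $\int_0^1dt/\omega(t)<\infty$, then, in any Banach space $X$, every $f\in\mathcal U_0(X)$ with the modulus $\delta$ at small levels is well-posed.*

ii) *If $\int_0^1dt/\omega(t)=\infty$ and $X$ is infinite-dimensional and 2-uniformly convex, then some ill-posed $f\in\mathcal U_0(X)$, bounded on bounded sets, has the modulus $\delta$ at small levels.*

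PROOF. i) Suppose that $f$ is ill-posed, and apply Theorem 4.1 with $q=1$. Divide (4.2) by $\omega(d)\varepsilon^2$ and let $\varepsilon\to0$. We find that the left derivative of the concave function $\log u$ is at most $C/\omega(d)$ for small $d$. By integration, $\log u$ is bounded below near $0$. This contradicts $u(0+)=0$.

ii) For $t>0$, put

$$\tilde\omega(t)=t+\int_2^3\omega(\min\{st,1\})\,ds.$$

This function is continuous, and $\tilde\omega(t)-t$ is non-decreasing and bounded.

The integral $\int_0^1dt/\max\{t,\omega(t)\}$ diverges. This is clear if $\omega(t)\ge t$ near $0$. Otherwise there are $t_j\to0$ with $\omega(t_j)<t_j$, and each interval $[t_j/2,t_j]$ contributes at least $1/2$. Since $\tilde\omega(t)\le2\max\{3t,\omega(3t)\}$ for $t\le1/3$, the integral of $1/\tilde\omega$ diverges at $0$. It also diverges at $\infty$. Hence

$$\Lambda(d)=\exp\int_1^d\frac{dt}{\tilde\omega(t)},\qquad\Lambda(0)=0,$$

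is an increasing bijection of $[0,\infty)$. As $\tilde\omega(t)-t$ is non-decreasing, the increments of $\log\tilde\omega$ are at least those of $\log\Lambda$. Thus $\Lambda'=\Lambda/\tilde\omega$ is non-increasing, and $\Lambda$ is a scale.

For $d\le1$ we have $\Lambda(d)\le1$, and $\tilde\omega\ge\omega(d)$ on $[d/2,d]$. Therefore, with $\delta=\delta(d,\varepsilon)$,

$$\Lambda(d)-\Lambda(d-\delta)=\int_{d-\delta}^d\frac{\Lambda(t)}{\tilde\omega(t)}\,dt\le\frac{\Lambda(d)\,\delta}{\omega(d)}\le\Lambda(d)\varepsilon^2.$$

Proposition 3.1 now applies with $p=2$. Q. E. D.

THEOREM 5.3. *Let $2<p<\infty$, and let $X$ be a $p$-uniformly convex space containing a subspace isomorphic to $\ell_p$, for instance an infinite-dimensional $L_p$ space. Let $\omega$ be a positive function, and put*

$$\delta(d,\varepsilon)=\min\{d/2,\ \omega(d)\varepsilon^p\},\qquad Q(d)=\frac{\omega(d)}{d\,(\log(1/d))^{p/2}}.$$

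i) *If $Q(d)\to\infty$ as $d\to0$, then every $f\in\mathcal U_0(X)$ with the modulus $\delta$ at small levels is well-posed.*

ii) *If $Q$ is bounded near $0$, then some ill-posed $f\in\mathcal U_0(X)$, bounded on bounded sets, has the modulus $\delta$ at small levels.*

PROOF. i) Define $\varepsilon_k$ by $\omega(2^{-k})\varepsilon_k^p=2^{-k-1}$. Then $\delta(2^{-k},\varepsilon_k)=2^{-k-1}$ and $\varepsilon_k^2=o(1/k)$. Suppose that $f$ is ill-posed, and apply Theorem 4.1 with $q=p$. The positive numbers $u_k=u(2^{-k})$ tend to $0$ and satisfy, for large $k$,

$$u_k-u_{k+1}\le C\varepsilon_k^p,\qquad u_{k+1}\ge(1-C\varepsilon_k^2)\,u_k.$$

Summing the first inequality from $k$ to $\infty$ gives $u_k=O(k^{1-p/2})$. Iterating the second gives $\log(1/u_k)=o(\log k)$. These estimates are incompatible, since $p>2$.

ii) Let $Q\le M$ near $0$, where $M\ge1$. Put $\Lambda(0)=0$ and $\Lambda(d)=(\log(1/d))^{1-p/2}$ for $0<d\le e^{-p/2}$. The derivative

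$$\Lambda'(d)=\frac{p-2}{2d}\,\big(\log(1/d)\big)^{-p/2}$$

is non-increasing on this interval. Continuing $\Lambda$ along its tangent at $e^{-p/2}$, we obtain a scale.

Let $d$ be small, and write $t=\log(1/d)$ and $\delta=\delta(d,\varepsilon)$. Then

$$\delta/d\le M\min\{1,(t\varepsilon^2)^{p/2}\}\le M\min\{t\varepsilon^2,\ t^{p/2}\varepsilon^p\}.$$

It follows that

$$\Lambda(d)-\Lambda(d-\delta)\le\Lambda'(d/2)\,\delta\le(p-2)\,t^{-p/2}\,\frac\delta d\le(p-2)M\min\{\Lambda(d)\varepsilon^2,\ \varepsilon^p\}.$$

Proposition 3.1 completes the proof. Q. E. D.

REMARK. Whether a modulus guarantees convergence depends on the space. Let $p>2$ and $t=\log(1/d)$, and consider at small levels

$$\delta(d,\varepsilon)=d\min\{1/2,\ (\varepsilon^2t\log t)^{p/2}\}.$$

In an infinite-dimensional $L_p$ space, functions with this modulus exist, for example $\|x\|^p$. By Theorem 5.3, all those in $\mathcal U_0$ are well-posed. On the other hand, $\delta(d,\varepsilon)\le\min\{d/2,\omega(d)\varepsilon^2\}$ with $\omega(d)=d\cdot t\log t$, and $1/\omega$ is not integrable at $0$. By Theorem 5.2, the same modulus therefore admits an ill-posed function in $\ell_2$.
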